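# Who Keeps Trusting Whom in SureFED? Almost Sure Fragmentation of Benign Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine which benign clients keep trusting each other in SureFED, a peer-to-peer learning rule that screens incoming models against a locally trained Bayesian model. We consider linear regression with an orthogonal design on any fixed undirected graph. Clients observe different sets of coordinates, one of which is common to all. Almost surely, the network splits into the blocks of a deterministic partition, computed by merging two groups whenever one covers the features of an adjacent member of the other. Each client learns exactly the coordinates observed in its block and converges to wrong values on the rest. The partition does not depend on the confidence multiplier or on the initial social models. The result persists for slowly varying multipliers of order $o(\sqrt{\log\log t})$, and this order is sharp. When there is a single block, the error is almost surely at most $t^{-1/2+o(1)}$, yet the mean square error can decay with an arbitrarily small exponent.

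## 1. Introduction

In peer-to-peer federated learning, a client may need its neighbors to learn parts of the model that its own data never reveal. It must also guard against poisoned updates. SureFED, due to Heydaribeni, Zhang, Javidi, Nita-Rotaru and Koushanfar [1], gives each client two models. A *local* model is trained on the client's data alone. A *social* model averages the incoming models that lie within $\kappa$ standard deviations of the local one in every coordinate.

Earlier analyses of related rules fall into three categories: (1) learning from partial observations without screening [2, 3, 4], (2) defenses that compare updates with a reference model, such as FLTrust [5] and BALANCE [6], and (3) bounded confidence opinion dynamics [7].

In the first category, links are used regardless of the data, so trust cannot be lost. The guarantees in the second assume that the reference model is trained on the common objective, so they do not cover a client that cannot learn alone. In the third, Lorenz [8] proves stabilization when confidence is mutual, Kurz and Rambau [9] prove convergence of truth seekers, and Su, Chen and Hong [10] show that small noise produces approximate consensus. The closest model is that of Morărescu and Girard [11], in which the confidence radius decays and communities form. Their dynamics are noiseless and symmetric, and the communities depend on the initial opinions.

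This paper asks: **when nobody attacks, who still trusts whom in the long run?** In SureFED, trust is asymmetric, and the radius shrinks at the same rate as the noise. Two honest clients therefore sometimes disagree for a long stretch, during which their copies of each other's coordinates go stale. Each may then reject the other for being stale, so that neither is ever refreshed. The authors of [1] remark that a much less certain neighbor may be rejected. Their Theorems 5.2 and 5.6 nevertheless assert mean square error of order $1/t$ under connectivity, sufficiency and overlap conditions. For the design studied here these conditions are not enough, and we find the exact one. Our contributions are the following.

- We identify the limiting trust graph and the coordinates each client learns. Both are given by a combinatorial *merge partition*. Everyone learns if and only if it has one block.
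- We show that no warm start changes the outcome for constant or slowly growing multipliers $\kappa_t=o(\sqrt{\log\log t})$. With $\kappa_t\ge2\sqrt{\log\log t}$, a long warm start preserves all trust with high probability.
- For one block and constant $\kappa$, we prove that the mean square error decays polynomially, and that no positive exponent is valid in all dimensions.
- We extend the classification to the Label-Flipping attack of [1].

## 2. Background

### 2.1 Gaussian Beliefs

A Gaussian belief about one coordinate has a mean $m$ and a precision (inverse variance) $p$. An observation $y$ with unit noise variance changes it by
$$(p,\ pm)\mapsto(p+1,\ pm+y).\tag{1}$$

### 2.2 Precision-Weighted Averaging

Following [1, 3], beliefs are aggregated by averaging the pairs $(p,pm)$ in each coordinate. The new mean is thus a convex combination of the old means. *Plain averaging* is the algorithm in which every client applies (1) and then averages uniformly over itself and all its neighbors.

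## 3. Problem Statement

### 3.1 System Model

There are $N\ge2$ clients on a fixed undirected graph $G$, and $\mathcal N(i)$ consists of $i$ and its neighbors. The unknown parameter $\theta$ has coordinates in $\mathcal K=\{0,\dots,d\}$. Client $i$ has a feature set $\mathcal K^i\subseteq\mathcal K$, and $O_k=\{i:k\in\mathcal K^i\}$ is the set of observers of $k$. In round $t\ge1$, client $i$ receives
$$y^i_{t,k}=\theta_k+\xi^i_{t,k},\qquad k\in\mathcal K^i,$$
with independent standard Gaussian noises. This is the regression model of [1, Section 5], with its single random input per round replaced by a batch of the coordinate vectors $e_k$, $k\in\mathcal K^i$. All covariances then stay diagonal.

The prior is $N(0,\nu^{-1}I)$ with $\nu>0$, and we put $n_t=\nu+t$. For $k\in\mathcal K^i$, the local model has mean $\ell^i_{t,k}=n_t^{-1}\sum_{s\le t}y^i_{s,k}$ and precision $n_t$. On other coordinates it remains the prior.

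We allow a positive nondecreasing multiplier $\kappa_t$, which is constant in [1]. With $w_t=\kappa_t/\sqrt{n_t}$, the confidence box of client $i$ is
$$Q^i_t=\Big\{x:\ |x_k-\ell^i_{t,k}|\le w_t\ \text{ for }k\in\mathcal K^i,\quad |x_k|\le\kappa_t/\sqrt\nu\ \text{ for }k\notin\mathcal K^i\Big\}.$$

In round $t$, client $i$ obtains its social model $(m^i_t,p^i_t)$ as follows.

1. It applies (1) to its previous social model on $\mathcal K^i$, and sends the result $(\tilde m^i_t,\tilde p^i_t)$.
2. It *accepts* the clients $j\in\mathcal N(i)$ with $\tilde m^j_t\in Q^i_t$.
3. It averages the accepted messages uniformly. If there are none, it keeps its own message.
4. It overwrites each coordinate of its mean that violates $Q^i_t$ with the local mean.

This is Algorithm 1 of [1], run without stopping. The case of no accepted message is left unspecified there.

The *standard start* is $m^i_0=0$, $p^i_0=\nu$. More generally, a *start* sets the social models at a fixed round $t_0$ to any measurable function of the data so far and of independent randomness, subject to $\nu\le p^i_{t_0,k}\le n_{t_0}$ and $p^i_{t_0,0}=n_{t_0}$. Under Assumption 5.2 below, this includes $t_0$ rounds of plain averaging. It also includes giving everyone the centralized estimate with precision $n_{t_0}$.

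We take $\theta$ in $\Theta=\{\|\theta\|_\infty<\rho\}$, where $\rho=\kappa_1/\sqrt\nu$. This excludes a trivial failure: with constant $\kappa$, no client can hold a value outside $[-\rho,\rho]$ on a coordinate it does not observe.

### 3.2 Threat Model

All clients are benign, except in Theorem 5.7. There, as in [1], compromised clients follow the algorithm, but a fixed bias $b\ne0$ is added to their labels.

## 4. The Merge Partition

For a set $P$ of clients, let $\mathcal K(P)=\bigcup_{i\in P}\mathcal K^i$. Members of a cooperating group $P$ can stay accurate on $\mathcal K(P)$. They can therefore pass the inspection of a neighbor $i$ with $\mathcal K^i\subseteq\mathcal K(P)$. This suggests the following definition.

**Definition 4.1 (Merge Partition).** Begin with the partition into singletons. Whenever an edge $\{i,j\}$ joins different parts and the part $P$ containing $j$ satisfies $\mathcal K^i\subseteq\mathcal K(P)$, merge the two parts. A partition in which no merge is possible is *stable*. The final partition is the *merge partition*, and its parts are *blocks*.

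The order of merges does not matter. Suppose the current partition refines a stable partition $\Pi$. A merge along $\{i,j\}$ requires $\mathcal K^i$ to be covered by the current part of $j$, hence by its part in $\Pi$. Stability puts $i$ in that same part of $\Pi$, so refinement is preserved. The merge partition is therefore the unique finest stable partition. Its blocks are connected in $G$. The process resembles jigsaw percolation [12], with a covering condition in place of a second graph.

## 5. Learning and Robustness Analysis

We use three assumptions. All proofs are in the Appendix.

**Assumption 5.1 (Sufficiency).** Every coordinate has a benign observer.

**Assumption 5.2 (Common Coordinate).** Every client observes coordinate $0$.

**Assumption 5.3 (Slow Multiplier).** $\kappa_{2t}/\kappa_t\to1$ and $\kappa_t^2=o(\log\log t)$.

Assumption 5.2 implies the Joint Learning assumption of [1]. Assumption 5.3 holds for every constant multiplier.

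**Theorem 5.4 (Limiting Trust and Learning).** *Let Assumptions 5.1–5.3 hold, and fix any start. For Lebesgue-almost every $\theta\in\Theta$, the following hold almost surely.*

1. *A client accepts a neighbor in infinitely many rounds if and only if they belong to the same block.*
2. *If $i$ is in block $B$ and $k\in\mathcal K(B)$, then $|m^i_{t,k}-\theta_k|\le t^{-1/2+o(1)}$.*
3. *If $k\notin\mathcal K(B)$, the estimates $m^i_{t,k}$, $i\in B$, converge to a common limit different from $\theta_k$, and their precisions stay bounded.*

*If there is one block, this holds for every $\theta\in\Theta$.*

On a connected graph, a block that covers $\mathcal K$ absorbs its neighbors. Hence all clients learn $\theta$ with probability one if there is one block. If there are several blocks, then with probability one *no* client learns $\theta$. By Fatou's lemma, every client's mean square error then has a positive lower limit.

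Even with one block, the rate $1/t$ can fail.

**Theorem 5.5 (Mean Square Error).** *Let $\kappa$ be constant, let $\theta\in\Theta$, and use the standard start.*

1. *Under Assumptions 5.1 and 5.2, if there is one block, then $\mathbb E\|m^i_t-\theta\|^2=O(t^{-\alpha})$ for some $\alpha>0$ and all $i$.*
2. *For two adjacent clients with $\mathcal K^1=\{0,\dots,d-1\}$ and $\mathcal K^2=\{0,\dots,d\}$, where $d\ge1$,*
$$\mathbb E\|m^1_t-\theta\|^2\ge\theta_d^2\,(2t)^{-\alpha_d},\qquad \alpha_d=-\log_2\big(1-(1-q)^d\big).$$
*Here $q\in(0,1)$ depends only on $\kappa$ and $\nu$, so $\alpha_d$ tends to zero exponentially in $d$.*

The next theorem shows that the order $\sqrt{\log\log t}$ is sharp and that Assumption 5.2 cannot simply be dropped.

**Theorem 5.6 (Sharpness).** *Let $G$ be connected, let Assumption 5.1 hold, and let $\theta\in\Theta$. Run plain averaging for $t_0$ rounds and SureFED afterwards. Suppose that either (a) $\kappa_t\ge2\sqrt{\log\log t}$ for large $t$, or (b) the feature sets are pairwise disjoint. Then, with probability tending to one as $t_0\to\infty$, no message is ever rejected and every client learns $\theta$.*

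Overlap between feature sets was introduced in [1] to expose attackers. Comparing Theorems 5.4 and 5.6(b) shows that it is also what makes fragmentation certain. It does expose biased clients.

**Theorem 5.7 (Label-Flipping Attack).** *Let Assumptions 5.1–5.3 hold, use the standard start, and let any number of clients be compromised. Then the conclusions of Theorem 5.4 hold among the benign clients, with the merge partition of the benign subgraph.*

## 6. Examples

**Equally large feature sets.** If the feature sets are distinct and of equal size, no merge is possible. On any graph, there is almost surely a last round in which anyone accepts anyone else.

**Discarding data can restore learning.** Take a triangle with feature sets $\{0,1,2\}$, $\{0,2,3\}$ and $\{0,1,3\}$. No client learns $\theta$. If the third client keeps only coordinate $0$, there is one block and all three learn $\theta$.

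**Merges cascade.** Take a path with feature sets $\{0,1,2\}$, $\{0\}$, $\{0,3,4\}$, $\{0,1,3\}$, $\{0,5\}$. The first three clients merge. The fourth then joins them, although no single other client covers its features. The fifth stays alone.

**Random features.** Give each client coordinate $0$, and each other coordinate independently with probability $1/2$. Then $\mathbb P(\mathcal K^i\subseteq\mathcal K^j)=(3/4)^d$ for $i\ne j$. All blocks are singletons with probability at least $1-N^2(3/4)^d$, even on the complete graph.

**A relay.** Adding one benign client that observes only coordinate $0$ and is adjacent to everyone always produces one block. By Theorem 5.7, all benign clients then learn $\theta$ under Label-Flipping. The relay has no data with which to detect attacks confined to other coordinates.

## 7. Conclusion

For orthogonal designs with a common coordinate, the long-run behavior of SureFED is decided by the graph and the feature sets through the merge partition. Neither a larger constant multiplier nor a warm start changes it. The classification is asymptotic, and our proof gives no practical bound on the time to fragmentation. It does not contradict the finite-horizon image experiments of [1]. Random designs, directed or time-varying graphs, and the critical constant in front of $\sqrt{\log\log t}$ remain open.

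## References

[1] N. Heydaribeni, R. Zhang, T. Javidi, C. Nita-Rotaru, F. Koushanfar. SureFED: Robust federated learning via uncertainty-aware inward and outward inspection. arXiv:2308.02747.

[2] A. Lalitha, O. C. Kilinc, T. Javidi, F. Koushanfar. Peer-to-peer federated learning on graphs. arXiv:1901.11173.

[3] X. Wang, A. Lalitha, T. Javidi, F. Koushanfar. Peer-to-peer variational federated learning over arbitrary graphs. *IEEE J. Sel. Areas Inf. Theory*, 2022.

[4] M. Kearns, A. Roth, E. Ryu. Networked information aggregation via machine learning. arXiv:2507.09683.

[5] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. *NDSS*, 2021.

[6] M. Fang et al. Byzantine-robust decentralized federated learning. *ACM CCS*, 2024. arXiv:2406.10416.

[7] R. Hegselmann, U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. *JASSS* 5(3), 2002.

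[8] J. Lorenz. A stabilization theorem for dynamics of continuous opinions. *Physica A*, 2005. arXiv:0708.2981.

[9] S. Kurz, J. Rambau. On the Hegselmann–Krause conjecture in opinion dynamics. arXiv:1401.4383.

[10] W. Su, G. Chen, Y. Hong. Noise leads to quasi-consensus of Hegselmann–Krause opinion dynamics. *Automatica*, 2017.

[11] I.-C. Morărescu, A. Girard. Opinion dynamics with decaying confidence: application to community detection in graphs. *IEEE Trans. Autom. Control*, 2011. arXiv:0911.5239.

[12] C. Brummitt, S. Chatterjee, P. Dey, D. Sivakoff. Jigsaw percolation: what social networks can collaboratively solve a puzzle? *Ann. Appl. Probab.*, 2015.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[14] J. Esary, F. Proschan, D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 1967.

## Appendix: Proofs

We construct a noise pattern that, from any social state, synchronizes each block while keeping different blocks apart. We then show that the pattern recurs and eventually leaves the blocks permanently stale to each other. Letting noise realize a designed trajectory is a familiar method in opinion dynamics (see [10]). Our lower bound on entries of matrix products adapts an idea of Lorenz [8, Proposition 4]. Mutual confidence is a hypothesis there, and here it has to be proved.

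### A. Basic Estimates

Put $r_t=\kappa_t\sqrt{n_t}$. For a reference point $\phi$, define
$$S^i_{t,k}(\phi)=n_t(\ell^i_{t,k}-\phi_k)\ \ (k\in\mathcal K^i),\qquad h^i_{t,k}=p^i_{t,k}(m^i_{t,k}-\phi_k).$$
Set $S^i_{t,k}=0$ for $k\notin\mathcal K^i$. We omit $\phi$ when it is clear. Defining $\tilde h$ for messages in the same way, we have
$$\tilde h_t=h_{t-1}+S_t-S_{t-1}.\tag{2}$$
Aggregation averages the values $\tilde h$.

**Lemma A.1.** *Let $\phi\in\Theta$ and $t\ge t_0+2$.*

1. *We have $m^i_t\in Q^i_t$, $\nu\le p^i_{t,k}\le n_t$ and $p^i_{t,0}=n_t$. Overwriting occurs only when nobody is accepted, and only on observed coordinates.*
2. *A client's own message passes its test on coordinate $0$. If $i$ accepts $j$, then $|S^i_{t,0}-S^j_{t,0}|\le2r_t$.*
3. *For a deterministic constant $c_0$, we have $|h^i_{t,k}|\le c_0+r_t+3\max_{j,\,s\le t}|S^j_{s,k}|$.*

*Proof.* The precision bounds follow by induction. Step 4 puts the mean in its box from round $t_0+1$ on. An aggregate of accepted messages already lies in the box, and the intervals for unobserved coordinates never shrink. This proves part 1.

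The test by $i$ of $j$ on coordinate $0$ reads $|\tilde h^j_{t,0}-S^i_{t,0}|\le r_t$. By (2), $|\tilde h^j_{t,0}-S^j_{t,0}|=|h^j_{t-1,0}-S^j_{t-1,0}|\le r_{t-1}\le r_t$. This proves part 2.

Observers satisfy $|h^i_{t,k}|\le|S^i_{t,k}|+r_t$, so by (2) their messages obey the bound in part 3. At round $t_0+1$, non-observers satisfy $|h|\le c_0:=2n_{t_0+1}\kappa_{t_0+1}/\sqrt\nu$. Afterwards they only average messages, and induction proves part 3. ∎

We will also use the following consequence of part 1.

**Monotonicity.** While the members of a block $B$ accept no outsider, $\min_{i\in B}p^i_{t,k}$ does not decrease. If $k\notin\mathcal K(B)$, then $\max_{i\in B}p^i_{t,k}$ does not increase, and the intervals
$$H_t(B,k)=\operatorname{conv}\{m^i_{t,k}:i\in B\}$$
are nested decreasing.

### B. A Synchronizing Noise Pattern

Consider the finitely many $N\times N$ stochastic matrices $W$ whose $i$th row is uniform on a set containing $i$. Their diagonals are positive, so their powers converge geometrically. Hence
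$$\beta=1+\max_W\sum_{n\ge0}\|W^{n+1}-W^n\|_\infty<\infty.$$
Set
$$\eta=N^{-2N^3},\qquad R=2/\eta,\qquad A=4N^2\beta+10.$$
Choose an integer $L$ with $\sqrt L\ge12AR^N/\eta$. Number the clients $1,\dots,N$, number the blocks, and put
$$a_i=R^i\sqrt L,\qquad C=8a_N^2,\qquad b_i=a_i+20a_N\cdot(\text{number of the block of }i).$$

For an integer $T$, let $U=\kappa_T\sqrt T$. Let $E_T(\phi)$ be the event that, for all $i$,
$$|S^i_{t,k}|\le U\quad(k\ne0,\ 0\le t\le CT),\qquad |S^i_{t,0}-b_iU|\le U\quad(T\le t\le CT).$$

For large $T$, Assumption 5.3 gives
$$U\sqrt{t/T}\le r_t\le2U\sqrt{t/T}\qquad(T\le t\le2CT).\tag{3}$$
In this range $2r_t\le16a_NU<(19a_N-6)U$. By Lemma A.1(2),
$$\max_i|S^i_{t,0}-b_iU|\le3U\ \Longrightarrow\ \text{no acceptance between blocks in round }t.\tag{4}$$

**Lemma A.2.** *Fix $\gamma>0$. For all large $T$, uniformly over $\|\phi\|_\infty\le\rho-\gamma$, the event $E_T(\phi)$ implies the following for every block $B$.*

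1. *Every edge inside $B$ is accepted in both directions in all rounds of $(CT-T,CT]$.*
2. *For $i\in B$ and $k\in\mathcal K(B)$, we have $p^i_{CT,k}\ge T$.*
3. *For $k\notin\mathcal K(B)$, the interval $H_{CT}(B,k)$ has length at most $1/T$.*

*Proof.* By (4), different blocks do not interact in $(T,CT]$.

**Step 1: isolation.** For $i\ne j$ we have $|b_i-b_j|\ge12\sqrt L$. For $T<t\le LT$ we have $2r_t\le4\sqrt L\,U$. By Lemma A.1(2), nobody accepts anybody else in these rounds.

On coordinate $0$, the difference $h-S$ therefore stays constant, with size at most $r_T\le2U$. For $k\ne0$, Lemma A.1(3) gives $|h^i_{T,k}|\le6U$. Afterwards $h$ follows the increments of $S$, except that overwriting resets it to a value of size at most $U$. Thus
$$|h^i_{LT,0}-b_iU|\le3U,\qquad|h^i_{LT,k}|\le8U\ \ (k\ne0),\qquad p^i_{LT,k}\ge(L-1)T\ \ (k\in\mathcal K^i).\tag{5}$$

**Step 2: the reciprocity claim.** Let $W_t$ be the averaging matrix of round $t$. Put $\Phi_t=W_t\cdots W_{LT+1}$ and $\Phi_{LT}=I$. We prove by induction that, for $LT<t\le CT$,
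$$u\in\mathcal N(i)\ \text{ and }\ \Phi_{t-1}(u,i)>0\quad\Longrightarrow\quad i\text{ accepts }u\text{ in round }t.\tag{6}$$
In words, a client accepts every neighbor that it has already influenced.

Suppose (6) holds through round $t$, where $LT\le t<CT$. Then everyone has accepted itself in each round since $LT$. So nothing has been overwritten, and positive entries of $\Phi$ have stayed positive.

Suppose an edge is first used after $LT$ in round $\tau$, with $i$ accepting $j$. Then $\Phi_\tau(i,j)>0$, so $j$ accepts $i$ from round $\tau+1$ on. In turn, $i$ accepts $j$ from round $\tau+2$ on. Both statements hold up to round $t$.

Consequently $(LT,t]$ splits into at most $2N^2$ pieces. Each is a single round, or an interval on which the matrix is a constant $W$ with symmetric support. Positive entries of $W^n$ are at least $N^{-N}$ for $n\le N$. With symmetric support, $W^N$ is positive throughout each component, so the bound extends to $W^n=W^{n-N}W^N$. Multiplying over the pieces, we find that
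$$\text{every positive entry of }\Phi_t\text{ is at least }\eta.\tag{7}$$

On a piece $(s',s'']$, the new noise contributes $\sum_{s'<s\le s''}W^{s''-s+1}(S_s-S_{s-1})$ to $h$. Since $\|S_s-S_{s'}\|_\infty\le2U$, summation by parts bounds this by $2\beta U$. Hence $\|h_t-\Phi_th_{LT}\|_\infty\le4N^2\beta U$. By (2) and (5), for $u$ and $i$ in the same block,
$$|\tilde h^u_{t+1,k}|\le AU\qquad(k\ne0),\tag{8}$$
$$\Big|\tilde h^u_{t+1,0}-S^i_{t+1,0}-U\sum_j\Phi_t(u,j)(a_j-a_i)\Big|\le AU.\tag{9}$$
The same estimates hold at all earlier rounds after $LT$. We now check the tests in round $t+1$.

**Step 3: tests on coordinates $k\ne0$.** Suppose $\Phi_t(u,j)>0$ for some $j\in O_k$. By (5) and (7), $\tilde p^u_{t+1,k}\ge\eta(L-1)T$. By (8), $|\tilde m^u_{t+1,k}-\phi_k|\le2AU/(\eta LT)$. Every $i\in O_k$ therefore finds
$$|\tilde m^u_{t+1,k}-\ell^i_{t+1,k}|\le\frac{3AU}{\eta LT}\le\frac{U}{4a_NT}=\frac{\kappa_T}{\sqrt{2CT}}\le w_{t+1}.\tag{10}$$
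In the situation of (6), this applies to every $k\in\mathcal K^i\setminus\{0\}$, with $j=i$.

Every message also passes the tests on coordinates that the receiver does not observe. If the sender does not observe the coordinate either, this follows from Lemma A.1(1). If it does, take $j=u$ above, and use $U/T\to0$ and $|\phi_k|\le\rho-\gamma$.

**Step 4: the test on coordinate $0$.** For $u=i$, use Lemma A.1(2). Otherwise, suppose $\Phi_t(u,i)>0$. Let $x$ be the highest-numbered client in their block that is an endpoint of an edge used in $(LT,t]$. Let $\tau$ be the first round in this interval in which an edge at $x$ is used, and let $x'<x$ be the other endpoint of such an edge.

Row $x$ of $\Phi_{\tau-1}$ is concentrated on $x$, and row $x'$ is supported on clients below $x$. Whichever endpoint accepted the other, (9) at round $\tau$ gives
$$r_\tau\ge(a_x-a_{x-1}-A)U=\big((1-\eta/2)a_x-A\big)U\ge\big((1-\eta)a_x+A\big)U.$$
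The last inequality uses $\eta a_x/2\ge\sqrt L\ge2A$.

Row $u$ of $\Phi_t$ is supported on clients at most $x$, and it gives weight at least $\eta$ to $i$. The sum in (9) thus has size at most $(1-\eta)a_x$. It follows that $|\tilde h^u_{t+1,0}-S^i_{t+1,0}|\le r_\tau\le r_{t+1}$. This completes the induction.

**Step 5: all merges take place.** After round $CT/2$, (3) gives $r_t\ge2a_NU\ge(a_N+A)U$. By (9), every test on coordinate $0$ within a block now passes.

Among the next $N^2$ consecutive stretches of $N+3$ rounds, one contains no first use of an edge. Let $\Gamma$ be the graph of edges used between round $LT$ and that stretch. From the second round of the stretch on, all its edges are used in both directions. After $N$ rounds of the stretch, $\Phi(u,j)>0$ whenever $u$ and $j$ lie in the same component $P$ of $\Gamma$. By Step 3, in the next round each $u\in P$ is accepted by every neighbor $i$ in its block with $\mathcal K^i\subseteq\mathcal K(P)$. No new edge is used, so all such edges already belong to $\Gamma$.

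The components of $\Gamma$ therefore admit no merge within a block. They admit none between blocks, because they refine the merge partition, which is stable. By minimality, they are the blocks. The same argument shows that $\Gamma$ contains every edge inside a block. This proves part 1. Part 2 follows from (5), (7) and $\eta(L-1)\ge1$.

For part 3, let $W$ be the matrix used on $B$ in the last $T$ rounds, and let $\pi$ be its stationary distribution. Then $W^n(i,j)=\pi_j(1+O(e^{-cn}))$. With $n=T$ and $s=CT-T$,
$$m^i_{CT,k}=\frac{\sum_jW^n(i,j)\,p^j_{s,k}m^j_{s,k}}{\sum_jW^n(i,j)\,p^j_{s,k}}.$$
Since $|m^j_{s,k}|\le\kappa_{CT}/\sqrt\nu$, these values differ by $O(\kappa_{CT}e^{-cT})$, which is at most $1/T$ for large $T$. ∎

### C. Recurrence of the Pattern

We use two laws. Under $\mathbb P_\theta$ the parameter is fixed, and under $\mathbb P_*$ it is drawn from the prior. Let $\mathcal F_s$ be generated by the data through round $s$ and the independent randomness of the start. Put $\mu_s=\mathbb E[\theta\mid\mathcal F_s]$, so that $\mu_s=\theta$ under $\mathbb P_\theta$. Under $\mathbb P_*$, the posterior coordinates are independent Gaussians with variances at most $1/s$ and means
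$$\mu_{s,k}=\frac{n_s}{\nu+|O_k|s}\sum_{i\in O_k}\ell^i_{s,k}.\tag{11}$$
Below, vectors such as $S_t$ are indexed by the pairs $(i,k)$ with $k\in\mathcal K^i$.

**Lemma A.3.** *Fix an integer $D\ge2$. Let $(f_t)_{s\le t\le Ds}$ be an $\mathcal F_s$-measurable path with $f_s=0$ and $\|f_{t+1}-f_t\|_\infty\le D\kappa_s/\sqrt s$. Under either law,*
$$\mathbb P\Big(\max_{s\le t\le Ds}\|S_t(\mu_s)-S_s(\mu_s)-f_t\|_\infty\le\kappa_s\sqrt s/D\ \Big|\ \mathcal F_s\Big)\ge e^{-c\kappa_s^2},$$
*where $c$ does not depend on $s$ or $f$.*

*Proof.* Conditionally on $\mathcal F_s$, the process
$$Z_t=S_t(\mu_s)-S_s(\mu_s)=(t-s)(\theta-\mu_s)+\sum_{s<u\le t}\xi_u$$
is centered Gaussian. For $f=0$ the probability is at least a positive constant. This follows from $\kappa_s\ge\kappa_1$, the variance bound $1/s$, and the positivity of Brownian small ball probabilities.

The increments of $Z$ have covariance at least the identity. So the squared Cameron–Martin norm of $f$ satisfies $\|f\|^2\le\sum_t\|f_{t+1}-f_t\|_2^2=O(\kappa_s^2)$. For a symmetric set $V$, the Gaussian density formula and Jensen's inequality give $\mathbb P(Z\in f+V)\ge e^{-\|f\|^2/2}\,\mathbb P(Z\in V)$. ∎

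Fix $\varepsilon\in(0,1)$. Call a round $s$ *calm* if $\max_{t\le s}\|S_t(\mu_s)\|_\infty\le M\sqrt s$.

**Lemma A.4.** *One can choose $M$ so that the following holds for every integer $\lambda\ge4$, with $s_j=\lambda^j$. Under either law and for large $J$, the probability that $\theta\in\Theta$ and fewer than $\varepsilon J/2$ indices $j\in[(1-\varepsilon)J,J]$ have $s_j$ calm is at most $e^{-J}$.*

*Proof.* Let $\Xi_s=\max_{t\le s}\|\sum_{u\le t}\xi_u\|_\infty$. Under either law, $\|\mu_s-\theta\|_\infty\le(\Xi_s+\nu\|\theta\|_\infty)/s$. For $s\ge\nu$, this gives
$$\max_{t\le s}\|S_t(\mu_s)\|_\infty\le3(\Xi_s+\nu\|\theta\|_\infty).$$
So if $\theta\in\Theta$ and $j$ is large, $s_j$ is calm whenever $X_j:=\Xi_{s_j}/\sqrt{s_j}\le M/4$.

Set $s_0=X_0=0$. Then $X_j\le X_{j-1}/2+\zeta_j$, where
$$\zeta_j=s_j^{-1/2}\max_{s_{j-1}<t\le s_j}\Big\|\sum_{s_{j-1}<u\le t}\xi_u\Big\|_\infty.$$
The $\zeta_j$ are independent. By the Gaussian maximal inequality, $\mathbb Ee^{\zeta_j}$ is bounded in terms of $N$ and $d$ alone. Markov's inequality gives a constant $M_0$, independent of $\lambda$, such that $\sum_{j\le J}X_j\le2\sum_{j\le J}\zeta_j\le M_0J$ with probability at least $1-e^{-J}$. Take $M=16M_0/\varepsilon$. On this event, at most $\varepsilon J/4$ indices have $X_j>M/4$. ∎

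Choose an integer $\Lambda\ge2$ with $2M\le\kappa_1\sqrt\Lambda$. From now on,
$$s_j=(2C\Lambda)^j,\qquad T_j=\Lambda s_j,\qquad\text{so that }2CT_j=s_{j+1}.$$
If $s_j$ is calm, then $\|S_t(\mu_{s_j})\|_\infty\le U/2$ up to round $s_j$, where $U=\kappa_{T_j}\sqrt{T_j}$. Apply Lemma A.3 at $s_j$ with a large fixed $D$. On coordinates $k\ne0$, take $f=0$. On coordinate $0$, let $f^i$ rise linearly to $b_iU$ at round $T_j$ and then stay constant. For large $j$ we obtain
$$\mathbb P\big(E_{T_j}(\mu_{s_j})\mid\mathcal F_{s_j}\big)\ge e^{-c\kappa_{s_j}^2}\qquad\text{when }s_j\text{ is calm}.\tag{12}$$

This event is $\mathcal F_{s_{j+1}}$-measurable. Conditioning at successive calm indices and using Lemma A.4, we get, for $\theta\in\Theta$ and large $J$,
$$\mathbb P_\theta\big(E_{T_j}(\theta)\text{ fails for all }j\in[(1-\varepsilon)J,J]\big)\le e^{-J}+\exp\Big(-\tfrac12\varepsilon Je^{-c\kappa_{s_J}^2}\Big).\tag{13}$$
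Since $\kappa_{s_J}^2=o(\log J)$, the right side is summable in $J$.

### D. Proof of Theorem 5.4

**Trust within blocks recurs.** By (13) and the Borel–Cantelli lemma, almost surely every large $J$ has an index $j\in[(1-\varepsilon)J,J]$ at which $E_{T_j}(\theta)$ holds. By Lemma A.2, every edge inside a block is accepted infinitely often in both directions.

**Locked states can last forever.** Work under $\mathbb P_*$. Let $\Omega$ be the event that only finitely many acceptances occur between blocks. Call round $t$ *locked* if, for every $k\ne0$,
$$|\ell^i_{t,k}-\mu_{t,k}|\le w_t\quad(i\in O_k),\qquad\operatorname{dist}\big(\mu_{t,k},H_t(B,k)\big)\ge5w_t\quad(\text{all }B\text{ with }k\notin\mathcal K(B)).$$
This event is $\mathcal F_t$-measurable. We claim that, for some $c_1>0$ and all large $t$,
$$\mathbb P_*(\Omega\mid\mathcal F_t)\ge c_1\qquad\text{when }t\text{ is locked}.\tag{14}$$

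Since $w_t\ge\kappa_1/\sqrt{2t}$, the event
$$\|\theta-\mu_t\|_\infty\le w_t,\qquad\Big\|\sum_{t<s\le u}\xi_s\Big\|_\infty\le n_uw_t\quad\text{for all }u\ge t$$
has conditional probability bounded below. For the second condition, embed each noise sequence in a Brownian motion $X$ and rescale. The variable $\sup_{x\ge0}|X(x)|/(1+x)$ is distributed as the maximum modulus of a Brownian bridge, which is arbitrarily small with positive probability.

On this event, the identity
$$n_u(\ell_u-\mu_t)=n_t(\ell_t-\mu_t)+(u-t)(\theta-\mu_t)+\sum_{t<s\le u}\xi_s$$
gives $|\ell^i_{u,k}-\mu_{t,k}|\le2w_t$ for all $u\ge t$, $k\ne0$ and $i\in O_k$. Assumption 5.3 also gives $w_u\le2w_t$ for all $u\ge t$ once $t$ is large.

Suppose there is a first round $u>t$ in which some $i$ accepts a client $j$ from another block $B$. By stability, there is a coordinate $k\in\mathcal K^i\setminus\mathcal K(B)$, necessarily nonzero. By monotonicity, $\tilde m^j_{u,k}\in H_t(B,k)$. Its distance from $\ell^i_{u,k}$ is then at least $3w_t>w_u$, a contradiction. This proves (14).

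**Locked states recur.** Fix $\gamma>0$ and a large $j$. Suppose that $s_j$ is calm and that $\phi=\mu_{s_j}$ satisfies $\|\phi\|_\infty\le\rho-\gamma$. Put $T=T_j$ and $v=U/T$, and suppose $E_T(\phi)$ occurs.

For each $k\ne0$, consider the $N+1$ points $\phi_k+2lv$, $0\le l\le N$. The left endpoint of an interval $H_{CT}(B,k)$ is at distance less than $v$ from at most one of them. By Lemma A.2(3), we can therefore choose one such point $\psi_k$, measurably in $\mathcal F_{CT}$, at distance at least $v-1/T$ from every $H_{CT}(B,k)$ with $k\notin\mathcal K(B)$.

Apply Lemma A.3 at round $CT$ to require, for all $i$,
$$|S^i_{t,0}(\phi)-S^i_{CT,0}(\phi)|\le U\quad(CT\le t\le2CT),\qquad|S^i_{2CT,k}(\psi)|\le U\quad(k\ne0).$$
By (11), the values $\mu_{CT,k}$, $\psi_k$ and $\ell^i_{CT,k}$ for $i\in O_k$ are all within $O(v)$ of $\phi_k$. Linear paths $f$ with slopes $O(v)$ therefore suffice, and the conditional probability is at least $e^{-c\kappa_{CT}^2}$.

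On this further event, (4) keeps the blocks apart until round $2CT$, so the intervals $H$ only shrink. For $k\ne0$, $i\in O_k$ and large $T$,
$$|\ell^i_{2CT,k}-\psi_k|\le\frac v{2C},\qquad|\mu_{2CT,k}-\psi_k|\le\frac vC,\qquad\frac v{2\sqrt C}\le w_{2CT}\le\frac v{\sqrt C}.$$
Since $C\ge100$ and $1/T=o(v)$, round $2CT=s_{j+1}$ is locked. Combining this with (12), under our conditions on $s_j$ we have
$$\mathbb P_*(s_{j+1}\text{ is locked}\mid\mathcal F_{s_j})\ge e^{-c'\kappa_{s_{j+1}}^2}\ge j^{-1/2}.$$

Almost surely $\mu_s\to\theta$. So on $\{\|\theta\|_\infty<\rho-\gamma\}$, Lemma A.4 shows that these conditional probabilities almost surely have infinite sum. Lévy's conditional Borel–Cantelli lemma [13] then gives infinitely many locked rounds. Lévy's zero–one law [13] states that $\mathbb P_*(\Omega\mid\mathcal F_t)\to\mathbf 1_\Omega$ almost surely, so (14) forces $\Omega$ to occur.

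Letting $\gamma\downarrow0$ and applying Fubini's theorem, we get $\mathbb P_\theta(\Omega)=1$ for almost every $\theta\in\Theta$. This proves part 1. With one block, $\Omega$ holds trivially for every $\theta$.

**Coordinates observed in the block.** On $\Omega$, monotonicity applies from some round on. For large $t$, choose $J$ with $s_{J+1}\le t<s_{J+2}$, and then $j\in[(1-\varepsilon)J,J]$ for which $E_{T_j}(\theta)$ holds. For $i\in B$ and $k\in\mathcal K(B)$, Lemma A.2(2) gives
$$p^i_{t,k}\ge T_j\ge c_\varepsilon t^{1-\varepsilon}.\tag{15}$$
Lemma A.1(3) with $\phi=\theta$ gives $|h^i_{t,k}|\le t^{1/2+o(1)}$ almost surely. Dividing, and letting $\varepsilon\downarrow0$ along a sequence, proves part 2.

**Coordinates not observed in the block.** Let $k\notin\mathcal K(B)$. On $\Omega$, the precisions on $B$ are bounded and the intervals $H_t(B,k)$ are eventually nested. By Lemma A.2(3), they shrink to a point.

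To see that this point is not $\theta_k$, fix $s\ge t_0$ and $i\in B$. Consider the modified run in which all edges between blocks are deleted after round $s$. In that run, $\limsup_tm^i_{t,k}$ is determined by $\mathcal F_s$ and the later data of $B$, which contain no observation of coordinate $k$. Under $\mathbb P_*$, the conditional law of $\theta_k$ given this information is a nondegenerate Gaussian. So equality has probability zero. On $\Omega$, the true run agrees with the modified run for some $s$. A countable union and Fubini's theorem prove part 3. ∎

### E. Proof of Theorem 5.5

**Upper bound.** On observed coordinates, $|m^i_{t,k}-\ell^i_{t,k}|\le w_t$ gives mean square error $O(1/t)$. On the others, the error is at most $2\rho$.

Take $\varepsilon=1/4$. For constant $\kappa$, the bound (13) is exponentially small in $J$. With one block, monotonicity holds at all times, so (15) fails with probability $O(t^{-\alpha'})$ for some $\alpha'>0$. Lemma A.1(3) and Doob's inequality give $\mathbb E|h^i_{t,k}|^2=O(t)$. The mean square error is therefore $O(t^{-1/2}+t^{-\alpha'})$.

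**Lower bound.** Both clients observe every $k<d$. From the standard start, the proof of Lemma A.1(2) applies to each such coordinate in every round. So neither client accepts the other in round $s$ if, for some $k<d$,
$$\sum_{u\le s}(\xi^1_{u,k}-\xi^2_{u,k})>2\kappa\sqrt{n_s}.\tag{16}$$
For a standard Brownian motion $X$, let
$$q=\mathbb P\Big(\sqrt2\,X(x)>2\kappa\sqrt{(1+\nu)x}\ \text{ for all }x\in[1,2]\Big)\in(0,1).$$
Let $V_j$ be the event that some $k<d$ satisfies (16) throughout $2^j\le s<2^{j+1}$. By scaling and independence of the coordinates, $\mathbb P(V_j)\ge1-(1-q)^d=2^{-\alpha_d}$.

These events are increasing in the independent variables $\xi^1_{u,k}-\xi^2_{u,k}$. Increasing events of independent variables are positively correlated [14]. Hence all $V_j$ with $0\le j\le\log_2t$ hold together with probability at least $(2t)^{-\alpha_d}$. On that event, client 1 has never accepted client 2, so $m^1_{t,d}=0$. ∎

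### F. Proof of Theorem 5.6

Run plain averaging forever. Let $W$ be its matrix and $\pi$ its stationary distribution. Fix $k$ and take $\phi=\theta$. The powers of $W$ converge geometrically, and almost surely $\max_{s\le t}\|\xi_s\|_\infty=O(\sqrt{\log t})$. Therefore
$$\tilde p^j_{t,k}=\pi(O_k)\,t+O(1),\qquad\tilde h^j_{t,k}=\sum_{u\in O_k}\pi_u\sum_{s\le t}\xi^u_{s,k}+O(\sqrt{\log t}).$$
Put $\lambda_u=\pi_u/\pi(O_k)$. For $i\in O_k$,
$$\tilde m^j_{t,k}-\ell^i_{t,k}=\frac1t\sum_{s\le t}\Big(\sum_{u\in O_k}\lambda_u\xi^u_{s,k}-\xi^i_{s,k}\Big)+O\Big(\frac{\sqrt{\log t}}t\Big).$$
The summands are independent, with variance
$$\sigma^2=(1-\lambda_i)^2+\sum_{u\in O_k\setminus\{i\}}\lambda_u^2\le2(1-\lambda_i)^2<2.$$

In case (a), the law of the iterated logarithm bounds the difference by $(\sigma\sqrt2+o(1))\sqrt{\log\log t/t}$, which is eventually below $w_t$. In case (b), the sum vanishes and the remainder is $o(w_t)$. All messages converge to $\theta\in\Theta$, so the tests on unobserved coordinates also pass eventually.

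Almost surely, then, no test would fail after some finite round $\tau$. On $\{\tau\le t_0\}$, the warm-started algorithm agrees with plain averaging forever. Finally, $\mathbb P(\tau\le t_0)\to1$. ∎

### G. Proof of Theorem 5.7

Lemma A.1(2) is deterministic, so it also applies to clients with biased labels. For benign $i$ and compromised $j$, almost surely $(S^j_{t,0}-S^i_{t,0})/t\to b\ne0$, whereas $r_t=o(t)$. Benign clients therefore accept compromised ones only finitely often. If there is just one benign client, it observes every coordinate and the conclusion is immediate.

Otherwise, fix $s$ and delete all edges to compromised clients after round $s$. The benign models at round $s$ are functions of the benign data and of finitely many compromised labels. For fixed $\theta$, those labels are independent of the benign data, and their law is equivalent to a standard Gaussian law. Replacing them with standard Gaussians gives a start in the sense of Section 3.1, to which Theorem 5.4 applies. Equivalent laws have the same null sets, so its conclusions also hold with the original labels.

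Almost surely, the benign clients' true run agrees with this modified run for some $s$. A countable union completes the proof. ∎
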